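\documentclass[11pt]{article}
\usepackage{fullpage,mathtools,amssymb,amsthm,hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\match}{\textsf{Match}}
\newcommand{\fit}{\textsf{Fit}}
\newcommand{\zoom}{\textsf{Zoom}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Learning Mixtures of Product Distributions from Corrupted Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a mixture of $k$ product distributions on $[b]^n$, also known as a latent class model, when an adversary replaces an $\eps$ fraction of the samples. We give an algorithm that runs in time $(nb/\eps)^{O(k^3+k^2b)}$ and returns a mixture of $k$ product distributions within total variation distance $\eps\cdot(k\log(1/\eps))^{O(k^2)}$ of the truth. For fixed $k$ and $b$, the time is polynomial, and the error is independent of the dimension and optimal up to logarithmic factors. Nothing is assumed about the weights, the marginals or the separation of the components. To our knowledge, a dimension-independent guarantee was previously available only for a single component, and for two components on the hypercube with marginals bounded away from $0$ and $1$, where the error was $O(\eps^{1/6})$. The main tool is a dimension-free inequality that bounds the distance between two nearby mixtures linearly in terms of their low-degree moments.
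\end{abstract}

\section{Introduction}

Suppose that a polling firm posts a questionnaire with thousands of multiple-choice questions, and wants to summarize the respondents by a few types. The standard model assumes that a respondent of a given type answers the questions independently, so that the data follow a mixture of product distributions. Now suppose that one percent of the forms were filled in by someone who wants to distort the summary. These forms change the frequency of each answer by at most one percent. Over thousands of questions, however, the changes add up, and the fitted model can be almost disjoint from the true one. Removing unusual forms is no easy remedy, because an honest respondent of a rare type also looks unusual.

Each half of this problem is well understood. Without corruption, a mixture of any fixed number of product distributions can be learned in polynomial time~\cite{FOS08}. With corruption, a single product distribution on the hypercube can be learned in polynomial time, with an error that does not grow with the number of questions~\cite{DKK16,ADKL25}. Much less is known about the two together. Diakonikolas, Kamath, Kane, Li, Moitra and Stewart~\cite{DKK16} obtained error $O(\eps^{1/6})$ for two components that are \emph{balanced}, meaning that every marginal is bounded away from $0$ and $1$. The corresponding problem for any fixed number of Gaussians has since been solved~\cite{LM21,BDJ22}. For product distributions, as far as we know, it has remained open even for three balanced components, or for two unbalanced ones.

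In this work we solve the problem for every fixed number of components, with nearly optimal error. We first state the results, and then turn to earlier work and to the questions that remain.

\subsection{Summary of Results}

A \emph{$k$-mixture} is a convex combination of at most $k$ product distributions on $[b]^n$. An \emph{$\eps$-corrupted sample} of size $N$ is obtained by drawing $N$ independent points and letting an adversary, who sees all of them, replace any $\eps N$.

\begin{theorem}\label{thm:main}
Let $n,k\ge1$, $b\ge2$, $\eps\in(0,1/10)$ and $\beta\in(0,1/2)$. There is an algorithm that takes an $\eps$-corrupted sample of size $N=(nb)^{O(k)}\log(1/\beta)/\eps^2$ from an arbitrary $k$-mixture $P$ on $[b]^n$ and, with probability at least $1-\beta$, returns a $k$-mixture $\hat P$ with
\[
\tv(P,\hat P)\le \eps\cdot\bigl(k\log(1/\eps)\bigr)^{O(k^2)}.
\]
Its running time is $(nb/\eps)^{O(k^3+k^2b)}\cdot\mathrm{poly}(\log(1/\beta))$.
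\end{theorem}

No algorithm can have error $o(\eps)$. There is also evidence that neither the logarithmic factor nor the dependence of the exponent on $k$ can be removed altogether. Efficient statistical query algorithms cannot achieve error $o(\eps\sqrt{\log(1/\eps)})$ even for $k=1$~\cite{DKS22}, and statistical query algorithms have complexity $n^{\Omega(\sqrt k)}$ even without corruption~\cite{CM19}. On the hypercube our running time is $(n/\eps)^{O(k^3)}$, the same form as that of the noiseless algorithm of~\cite{FOS08}.

The theorem also gives a proper learner for data that need not come from a mixture.

\begin{corollary}\label{cor:agnostic}
Let $A$ be any distribution on $[b]^n$, and let $\opt$ be its total variation distance from the nearest $k$-mixture. Given samples from $A$ and $\gamma\in(0,1/10)$, one can find in time $(nb/\gamma)^{O(k^3+k^2b)}$, with probability at least $9/10$, a $k$-mixture $\hat P$ with
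\[
\tv(A,\hat P)\le(\opt+\gamma)\cdot\Bigl(k\log\frac{10}{\opt+\gamma}\Bigr)^{O(k^2)}.
\]
\end{corollary}

The algorithm rests on an identifiability statement, whose simplest form is as follows. For product distributions $p$ and $q$, let $h(p,q)$ be the Euclidean distance between the entrywise square roots of their vectors of marginal probabilities.

\begin{theorem}\label{thm:moments}
Let $q$ be a product distribution on $\{0,1\}^n$ with means $q_i\in(0,1)$, and let $\chi_S(x)=\prod_{i\in S}(x_i-q_i)/\sqrt{q_i(1-q_i)}$. If every component $p$ of two $k$-mixtures $P$ and $P'$ satisfies $h(p,q)\le\rho$, where $\rho\ge1$, then
\[
\tv(P,P')\le(2k\rho)^{O(k)}\Bigl(\sum_{|S|\le2k}\bigl(\E_P\chi_S-\E_{P'}\chi_S\bigr)^2\Bigr)^{1/2}.
\]
\end{theorem}

To see why this might hold, fix a bounded test function. Its expectation under a product distribution is a smooth function of the marginals, and only its values at the $2k$ components matter. We may therefore replace it by a low-degree polynomial that interpolates these values. The coefficients of the interpolant are averages of derivatives. These derivatives are Fourier coefficients of the test function, so Bessel's inequality bounds them independently of $n$.

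The Euclidean norm in Theorem~\ref{thm:moments} is too strong for robust estimation, because the characters $\chi_S$ have heavy tails when some answers are rare. We prove the inequality for a weaker norm, whose test polynomials have light tails for every choice of marginals. We then alternate between two steps. A mixture whose moments are accurate to $\Delta$ lets us filter the sample and estimate the moments to about $\sqrt{\eps\Delta}$. Conversely, from a few slices of the estimated second moment we can find a mixture that matches all the estimates. The alternation converges to an error of about $\eps$.

It remains to remove the dependence on the radius $\rho$, which starts at about $\sqrt n$. If most coordinates are erased at random, the identifiability inequality no longer depends on $\rho$, while distant components remain distinguishable. This forces every sufficiently heavy true component to lie near a fitted one. We can then cluster the sample around the fitted components and repeat at half the radius.

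\subsection{Related Work}

Our problem lies between two lines of work, and the proof uses tools from several others.

\paragraph{Mixtures of Product Distributions.}
Two components were handled by Freund and Mansour~\cite{FM99} and by Cryan, Goldberg and Goldberg~\cite{CGG01}. Feldman, O'Donnell and Servedio~\cite{FOS08} treated any fixed $k$, by guessing a few parameters and recovering the others from pairwise correlations. Chen and Moitra~\cite{CM19} reduced the exponent to $O(k^2)$, and showed that mixtures that are far apart differ in some moment of degree $O(k)$. Other algorithms use incoherence or separation assumptions~\cite{SW15,GJM24}. The analyses of~\cite{FOS08,CM19} need moments to an accuracy that is inverse polynomial in $n$, so they do not cover a constant fraction of corruptions.

\paragraph{Robust Estimation in High Dimensions.}
Efficient robust estimators were introduced in~\cite{DKK16,LRV16}; see~\cite{DK23} for an account. For one binary product distribution, the error $O(\sqrt{\eps\log(1/\eps)})$ of~\cite{DKK16} was improved to $O(\eps\log(1/\eps))$ by Arulandu, Diakonikolas, Kane and Li~\cite{ADKL25}. We do not improve their bound for $k=1$. They also measure error by linear tests with bounded coefficients and bounded variance, and our norm extends this idea to higher degrees. Our filter is the usual down-weighting filter~\cite{DK23}, with a semidefinite relaxation of the tests as in~\cite{JO20,CLM20}.

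For arbitrary Gaussian mixtures, \cite{BDJ22} obtain error $\eps^{c_k}$ for a constant $c_k>0$, by combining partial clustering with moment estimation. Liu and Moitra~\cite{LM22} obtain error $\tilde O(\eps)$ when the weights and the distances between components are bounded below. They also use a rough estimate of the mixture to improve the moment estimates.

\paragraph{Interpolation and Low Rank Approximation.}
Polynomial interpolation was used to compare Gaussian mixtures through their moments in~\cite{WY20,DWYZ23}. We use the multivariate interpolant of Kergin~\cite{Ker80,Mic80}. Norms similar to ours appear in moment inequalities for U-statistics~\cite{GLZ00}.

A $k$-mixture is a tensor of nonnegative rank at most $k$, so Corollary~\ref{cor:agnostic} concerns low rank approximation in $\ell_1$. Song, Woodruff and Zhong~\cite{SWZ19} study such approximation for explicitly given tensors; ours has $b^n$ entries and can only be sampled. Section~\ref{sec:match} lists candidates built from slices of a noisy tensor and keeps one that fits, a method that Qiao and Valiant~\cite{QV18} use in rank one. The existence of good slices follows from the maximal volume principle, as in~\cite{GT01,FOS08,CGK17}.

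\subsection{Future directions and discussion}

\paragraph{Fewer Samples and Larger Alphabets?}
Without a limit on time, $\tilde O(knb/\eps^2)$ samples suffice. We use $(nb)^{O(k)}/\eps^2$ because we estimate all moments of degree up to $2k$. Our running time is also exponential in $b$, for a single reason: we enumerate the marginals of up to $k$ exceptional coordinates. It would be useful to remove either cost.

\paragraph{The Logarithmic Factor.}
We do not know whether the exponent of $\log(1/\eps)$ must grow with $k$. Our proof gives exponent $O(k)$ when all weights exceed $\eps\cdot(k\log(1/\eps))^{O(k)}$. The second factor of $k$ comes from searching for a gap in the weights.

\subsection{Organization of Paper}

Section~\ref{sec:moments} defines the norm and proves the identifiability inequality, including Theorem~\ref{thm:moments}. Section~\ref{sec:match} fits a mixture to noisy moments. Section~\ref{sec:fit} learns a single cluster from corrupted data. Section~\ref{sec:zoom} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:agnostic}. The supporting calculations are in the appendices.

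\subsection{Notation}

Throughout, $d=2k$ and $\ell=\ln(k/\eps)$. We assume $k\le1/\eps$, since otherwise Theorem~\ref{thm:main} is vacuous. Logarithms are natural, and $O(\cdot)$ hides absolute constants.

Let $\Omega=[n]\times[b]$. An element $a=(i,\sigma)$ of $\Omega$ is an \emph{index}, and $i$ is its \emph{coordinate}. We identify a set $I\subseteq[n]$ with $I\times[b]$. We write $u_I$ for the vector $u\in\R^\Omega$ with its entries outside $I$ set to zero. A vector is \emph{zero-sum} if its entries add up to zero within each coordinate.

A product distribution is described by its vector of marginals $p\in\R^\Omega$, and is denoted by $\pi_p$. Thus $h(p,q)=\|\sqrt p-\sqrt q\|_2\le\sqrt{2n}$. For $x\in[b]^n$, let $y(x)\in\{0,1\}^\Omega$ be the indicator of $\{(i,x_i):i\in[n]\}$. Its mean under $\pi_p$ is $p$.

We count arithmetic operations and treat convex programs as solved exactly. All our programs are bounded and explicitly given, so the ellipsoid method solves them to additive error $(\eps/nb)^{O(k)}$ within the stated time. Errors of this size affect only the constants.

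\section{From Moments to Total Variation Distance}\label{sec:moments}

In this section and the next two we fix a \emph{frame}, which consists of a vector of marginals $q$ and a scale $\lambda\ge1$. Define
\[
\nu=q/\lambda,\qquad z(x)=(y(x)-q)/\lambda,\qquad v(p)=(p-q)/\lambda .
\]
The vectors $z(x)$ and $v(p)$ are zero-sum.

An \emph{array} of order $r\ge0$ is a function $U$ on $\Omega^r$. Its values are real unless we say that it is vector-valued, in which case they lie in a Euclidean space. We call its $r$ arguments \emph{slots}. Define
\begin{equation}\label{eq:norm}
\|U\|^2=\max_{J\subseteq[r]}\ \max_{(a_l)_{l\notin J}}\ \sum_{(a_l)_{l\in J}}\Bigl(\prod_{l\in J}\nu(a_l)\Bigr)\,|U(a_1,\dots,a_r)|^2 .
\end{equation}
We refer to the sums in \eqref{eq:norm} as \emph{partial sums}. For a vector $t$, the condition $\|t\|\le1$ says that $\|t\|_\infty\le1$ and $\sum_aq(a)t(a)^2\le\lambda$. Let $\|\cdot\|_*$ be the dual norm on real arrays. Both norms depend only on the absolute values of the entries, and are monotone in them. Let
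\[
\cB=\{v(p):\ p\text{ is a vector of marginals and }\|v(p)\|_*\le1\}.
\]
This set is convex and contains $0$. The following properties are proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:basic}
Let $U$ be a possibly vector-valued array of order $r$, and let $u\in\R^\Omega$.
\begin{enumerate}
\item[(a)] Contracting one slot of $U$ with $u$ gives an array of norm at most $\|U\|\,\|u\|_*$.
\item[(b)] $\|u\|_2\le\|u\|_*\le\|u\|_1$.
\item[(c)] If $h(p,q)\le\sqrt\lambda/3$, then $v(p)\in\cB$.
\item[(d)] If $v(p)\in\cB$, then $\|U\|^2\le3^r\|U\|_{(p)}^2$, where $\|\cdot\|_{(p)}$ is defined by \eqref{eq:norm} with $p/\lambda$ in place of $\nu$.
\end{enumerate}
\end{lemma}

A \emph{kernel} is an array that vanishes whenever two of its arguments have the same coordinate. Contractions of kernels are kernels. By independence, every kernel satisfies
\begin{equation}\label{eq:mean}
\E_{x\sim\pi_p}\ip{U}{z(x)^{\otimes r}}=\ip{U}{v(p)^{\otimes r}}.
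\end{equation}
Let $\mu_r(v)$ be the kernel that agrees with $v^{\otimes r}$ on tuples with distinct coordinates, and let $\mu(v)=(\mu_0(v),\dots,\mu_d(v))$. For a sequence $m=(m_0,\dots,m_d)$ of arrays, put $\|m\|_*=\max_r\|m_r\|_*$. Lemma~\ref{lem:basic}(a) gives $\|\mu(v)\|_*\le1$ on $\cB$.

A \emph{local mixture} is a measure $P=\sum_jw_j\pi_{p_j}$ with at most $k$ components, such that $w_j\ge0$, $\sum_jw_j\le1$ and $v_j=v(p_j)\in\cB$. The zero measure is allowed. Define
\[
m(P)=\sum_jw_j\,\mu(v_j)=\int\mu(z(x))\,dP(x),\qquad M(P,P')=\|m(P)-m(P')\|_* .
\]

The first lemma shows that these moments control every smooth function of the components.

\begin{lemma}\label{lem:interp}
Let $F$ be a polynomial on $\R^\Omega$. Suppose that for each $r<d$ and $v\in\cB$ there is a kernel $U_{r,v}$ of norm at most $K$, continuous in $v$, such that
\[
D^rF(v)[u_1,\dots,u_r]=\ip{U_{r,v}}{u_1\otimes\dots\otimes u_r}
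\]
for all zero-sum $u_1,\dots,u_r$. Then any two local mixtures $P$ and $P'$ satisfy
\[
\Bigl|\sum_jw_jF(v_j)-\sum_jw'_jF(v'_j)\Bigr|\le8K\cdot M(P,P').
\]
\end{lemma}

\begin{proof}
List the points $v_j$ and $v'_j$ as $u_0,\dots,u_{d-1}$, padding with zeros if necessary. Their Kergin interpolant~\cite{Ker80,Mic80} is
\[
\tilde F(v)=\sum_{r=0}^{d-1}\int_{\Sigma_r}D^rF(\sigma_0u_0+\dots+\sigma_ru_r)[v-u_0,\dots,v-u_{r-1}]\,d\sigma ,
\]
where $\Sigma_r$ is the simplex of weights $(\sigma_0,\dots,\sigma_r)$, with the uniform measure of total mass $1/r!$. Repeated use of the fundamental theorem of calculus gives the remainder formula
\[
F(v)-\tilde F(v)=\int_{\Sigma_d}D^dF(\sigma_0u_0+\dots+\sigma_{d-1}u_{d-1}+\sigma_dv)[v-u_0,\dots,v-u_{d-1}]\,d\sigma .
\]
In particular, $\tilde F$ agrees with $F$ at every $u_l$.

Since $\cB$ is convex, the $r$th term of $\tilde F$ is $\ip{U_r}{(v-u_0)\otimes\dots\otimes(v-u_{r-1})}$ for a kernel $U_r$ of norm at most $K/r!$. Expand this into $2^r$ terms. By Lemma~\ref{lem:basic}(a), each has the form $\ip{U}{v^{\otimes r'}}$, with $r'\le r$ and a kernel $U$ of norm at most $K/r!$. Such a term contributes at most $\|U\|\,M(P,P')$ to the difference. Finally, $\sum_r2^r/r!\le e^2<8$.
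\end{proof}

For $\theta\in(0,1]$, let $P^\theta$ be the image of $P$ under the channel that keeps each coordinate independently with probability $\theta$ and erases it otherwise. Thus $P^1=P$. Erasures appear only in the analysis.

\begin{lemma}\label{lem:ident}
If $P$ and $P'$ are local mixtures and $\lambda\theta\ge1$, then
\[
\|P^\theta-P'^{\,\theta}\|_1\le8\,(12d)^{d/2}(\lambda\theta)^d\,M(P,P').
\]
\end{lemma}

\begin{proof}
Let $S$ be the random set of kept coordinates. A test function on the output of the channel is a family of functions $\psi_S:[b]^n\to[-1,1]$, where $\psi_S$ depends only on the coordinates in $S$. Put $F(v(p))=\E_S\E_{\pi_p}\psi_S$. It suffices to verify the hypothesis of Lemma~\ref{lem:interp} with $K=(12d)^{d/2}(\lambda\theta)^d$.

\paragraph{The derivatives.}
Fix $p$ with $v(p)\in\cB$. For $a=(i,\sigma)$, let $\partial_a\psi$ be $\psi$ with $x_i$ set to $\sigma$, minus the average of $\psi$ over $x_i$ under $p$. On tuples with distinct coordinates define
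\[
c_S(a_1,\dots,a_r)=\E_{\pi_p}[\partial_{a_1}\cdots\partial_{a_r}\psi_S],
\]
and let $c_S$ vanish on other tuples. The function $F$ is affine in the marginal of each coordinate, and the subtracted averages contribute nothing in zero-sum directions. Hence $D^rF(v(p))$ is represented by the kernel $U=\lambda^r\,\E_Sc_S$.

\paragraph{Bounding the partial sums.}
Fix $J\subseteq[r]$ and indices $(a_l)_{l\notin J}$ with distinct coordinates. The function $\phi_S=(\prod_{l\notin J}\partial_{a_l})\psi_S$ is bounded by $2^r$. It vanishes unless $S$ contains these $r-|J|$ coordinates. For a set $I$ of coordinates, the function
\[
x\mapsto\E_{\pi_p}\Bigl[\Bigl(\prod_{i\in I}\partial_{(i,x_i)}\Bigr)\phi_S\Bigr]
\]
is the $I$th term of the Hoeffding decomposition of $\phi_S$, which is orthogonal in $L^2(\pi_p)$. Each set $I$ of size $|J|$ arises from $|J|!$ orderings. Bessel's inequality therefore gives
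\[
\E_S\sum_{(a_l)_{l\in J}}\Bigl(\prod_{l\in J}p(a_l)\Bigr)c_S(a)^2\le r!\;\E_S\E_{\pi_p}\phi_S^2\le r!\,4^r\,\theta^{\,r-|J|}.
\]
Moreover, $c_S(a)$ vanishes unless $S$ contains all $r$ coordinates of $a$. By Cauchy--Schwarz, $(\E_Sc_S(a))^2\le\theta^r\,\E_Sc_S(a)^2$. So the partial sum of $U$ with weights $p/\lambda$ is at most $r!\,4^r(\lambda\theta)^{2r-|J|}$. Lemma~\ref{lem:basic}(d) now gives $\|U\|^2\le12^r\,r!\,(\lambda\theta)^{2r}\le K^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Take $\lambda=9\rho^2$. Both mixtures are local by Lemma~\ref{lem:basic}(c). Using Cauchy--Schwarz and the term $J=[r]$ of \eqref{eq:norm},
\[
\|m_r(P)-m_r(P')\|_*^2\le\sum_a\frac{(m_r(P)-m_r(P'))(a)^2}{\prod_l\nu(a_l)}
=\frac{r!}{\lambda^r}\sum_{|S|=r}(\E_P\chi_S-\E_{P'}\chi_S)^2 .
\]
Now apply Lemma~\ref{lem:ident} with $\theta=1$.
\end{proof}

\section{Fitting a Mixture to Noisy Moments}\label{sec:match}

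Suppose that $\hat m$ is within $\delta$ of the moments of a local mixture. The procedure $\match$ finds a local mixture that fits $\hat m$ almost as well. It first locates the components to within about $\sqrt\delta$, by enumeration inside a subspace of small dimension. At that distance, linearizing the moments costs only about $\delta$, and what remains is a convex program. We write
\[
T_{\hat v}(v)=\mu(\hat v)+D\mu(\hat v)[v-\hat v]
\]
for the linearization of $\mu$ at $\hat v$. All distances in this section are in the norm $\|\cdot\|_*$.

\begin{algorithm}[H]
\caption{$\match(\hat m,\delta)$}
\For{every $Z\subseteq[n]$ with $|Z|\le k$, and every choice of at most $k$ indices $a\notin I$ for each maximal interval $I$ of $[n]\setminus Z$}{
$W\gets$ the span of the chosen slices $\hat m_2(\cdot,a)_I$ and of all vectors supported on $Z$\;
$V\gets$ an $\eps$-net of $\{u\in W:\|u\|_*\le2\}$, with each point moved to a nearest point of $\cB$\;
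\For{every $0\le k'\le k$, all $\hat v_1,\dots,\hat v_{k'}\in V$, and all nonnegative multiples $\hat w_1,\dots,\hat w_{k'}$ of $\eps/k$ with sum at most $1$}{
minimize $\|\hat m-\sum_j\hat w_jT_{\hat v_j}(v'_j)\|_*$ over $v'_j\in\cB$, subject to $\sum_j\hat w_j\|v'_j-\hat v_j\|_*^2\le80k^5\delta$\;
record the local mixture $P'$ with weights $\hat w_j$ and components $v'_j$\;
}}
\Return a recorded $P'$ with the fewest components among those with $\|\hat m-m(P')\|_*\le400k^7\delta$, and fail if there is none\;
\end{algorithm}

\begin{lemma}\label{lem:match}
The procedure $\match$ runs in time $(nb/\eps)^{O(k^3+k^2b)}$. Suppose that $P$ is a local mixture, $\delta\ge\eps$ and $\|\hat m-m(P)\|_*\le\delta$. Then $\match$ returns a local mixture $P'$ that has no more components than $P$ and satisfies $M(P,P')\le401k^7\delta$.
\end{lemma}

The main step is that one of the subspaces nearly contains every component.

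\begin{claim}\label{claim:subspace}
Under the hypotheses of Lemma~\ref{lem:match}, some enumerated $W$ satisfies $\sqrt{w_j}\,\dist(v_j,W)\le3k^2\sqrt\delta$ for all $j$.
\end{claim}

\begin{proof}
Let $Y$ be the matrix with columns $\sqrt{w_j}\,v_j$, and let $Y_a$ be its row at index $a$. Then $m_2(P)(a',a)=\ip{Y_{a'}}{Y_a}$ whenever $a'$ and $a$ have different coordinates.

\paragraph{Choosing the intervals.}
Call $I\subseteq[n]$ \emph{essential} if some $u$ in the column space of $Y$ has $\|u_I\|_*>k\|u_{I^c}\|_*$. We show that there are at most $k$ disjoint essential sets. Suppose that $I_0,\dots,I_k$ are disjoint and essential. Scale their witnesses $u^0,\dots,u^k$ so that $\|u^l_{I_l}\|_*=1$. The witnesses are linearly dependent. After relabeling and dividing by the largest coefficient, $u^0=\sum_{l\ge1}\alpha_lu^l$ with $|\alpha_l|\le1$. Restricting to $I_0$ gives
\[
1\le\sum_{l\ge1}\|u^l_{I_0}\|_*<k\cdot\frac1k,
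\]
a contradiction.

Now scan the coordinates from left to right, starting with an empty interval. If adding the next coordinate would make the interval essential, put that coordinate into $Z$ and start a new interval after it. Otherwise add it to the interval. Each element of $Z$ ends an essential interval, and these intervals are disjoint. Hence $|Z|\le k$, and no maximal interval of $[n]\setminus Z$ is essential.

\paragraph{Choosing the slices.}
Fix such an interval $I$, and let $H=\hat m_2-m_2(P)$. For $a\notin I$, let $e_0(a)=\|H(\cdot,a)_I\|_*$. Choose $t^a$ supported on $I$ with $\|t^a\|\le1$ and $\ip{t^a}{H(\cdot,a)}=e_0(a)$.

For any $t$ supported on $I^c$ with $\|t\|\le1$, the array $U(a',a)=t^a(a')\,t(a)$ is a kernel. Each of its four kinds of partial sums is at most $1$. So $\ip{t}{e_0}=\ip{U}{H}\le\delta$, and therefore $\|e_0\|_*\le\delta$. Put $e(a)=e_0(a)+\delta/(nb)$ for $a\notin I$. These numbers are positive, and $\|e\|_*\le2\delta$.

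Among the vectors $Y_a/e(a)$ with $a\notin I$, choose a basis of their span that has maximal volume. Let its indices be $a_1,\dots,a_s$, where $s\le k$. By Cramer's rule, every $Y_a/e(a)$ with $a\notin I$ is a combination of this basis with coefficients in $[-1,1]$. Let $W_I$ be the span of the slices $\hat m_2(\cdot,a_l)_I$.

\paragraph{Bounding the distance.}
Let $t$ be supported on $I$ and orthogonal to $W_I$, with $\|t\|\le1$. Put $c=Y^{\top}t$. Then
\[
|\ip{c}{Y_{a_l}}|=|\ip{t}{m_2(P)(\cdot,a_l)}|=|\ip{t}{H(\cdot,a_l)}|\le e(a_l).
\]
By the choice of the basis, $|(Yc)(a)|\le k\,e(a)$ for all $a\notin I$, and so $\|(Yc)_{I^c}\|_*\le2k\delta$. Since $I$ is not essential,
\[
\sum_jw_j\ip{t}{v_j}^2=\|c\|_2^2=\ip{t}{Yc}\le\|(Yc)_I\|_*\le2k^2\delta .
\]
By duality, $\sqrt{w_j}\,\dist((v_j)_I,W_I)\le k\sqrt{2\delta}$. There are at most $k+1$ intervals, and $(v_j)_Z\in W$. The claim follows from the triangle inequality.
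\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:match}]
There are $(nb)^{O(k^2)}$ subspaces, each of dimension at most $k(k+1)+kb$. By Lemma~\ref{lem:basic}(b), a Euclidean grid gives a net of size $(nb/\eps)^{O(k^2+kb)}$. Each convex program, including the evaluation of $\|\cdot\|_*$, has size $(nb)^{O(k)}$. This gives the running time.

Consider the subspace $W$ of Claim~\ref{claim:subspace}, and let $k'$ be the number of components of $P$. A point of $W$ nearest to $v_j$ has norm at most $2$. Hence $V$ contains a point $\hat v_j$ with $\|\hat v_j-v_j\|_*\le2(\dist(v_j,W)+\eps)$. Let $\hat w_j$ be $w_j$ rounded down to a multiple of $\eps/k$. Then
\[
\sum_j\hat w_j\|v_j-\hat v_j\|_*^2\le72k^5\delta+8\eps^2\le80k^5\delta ,
\]
so the true components are feasible for the convex program.

For $v,\hat v\in\cB$, Taylor's theorem and Lemma~\ref{lem:basic}(a) give
\[
\|\mu(v)-T_{\hat v}(v)\|_*\le\tbinom d2\|v-\hat v\|_*^2\le2k^2\|v-\hat v\|_*^2 .
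\]
At any feasible point, linearization therefore changes the moments by at most $160k^7\delta$. Rounding the weights changes them by at most $\eps$. So the optimal value is at most $\delta+\eps+160k^7\delta$, and the recorded mixture has moments within $\delta+\eps+320k^7\delta\le400k^7\delta$ of $\hat m$. Thus $\match$ returns a mixture with at most $k'$ components. The bound on $M(P,P')$ follows from the triangle inequality.
\end{proof}

\section{A Robust Algorithm for a Single Cluster}\label{sec:fit}

We now estimate the moments of a local mixture from corrupted data. A \emph{score} is a function
\[
\tau(x)=\bigl|\ip{U}{z(x)^{\otimes r}}\bigr|^2,
\]
where $U$ is a vector-valued kernel of order $r\le d$ with $\|U\|\le1$. Both the score and the partial sums of $U$ are linear in the Gram matrix of the vectors $U(a)$. A linear functional of the score can therefore be maximized by solving $d+1$ semidefinite programs of size $(nb)^{O(k)}$.

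Scores have light tails, and their means are controlled by the moments. Neither bound depends on $n$, $b$ or the frame. The proof is in Appendix~\ref{app:scores}.

\begin{lemma}\label{lem:score}
There are numbers $1\le L,\Lambda\le(k\ell)^{O(k)}$, depending only on $k$ and $\eps$, such that for every score $\tau$ and all local mixtures $P$ and $P'$,
\[
\int(\tau-\Lambda)_+\,dP\le\eps\Lambda
\qquad\text{and}\qquad
\Bigl|\int\tau\,dP-\int\tau\,dP'\Bigr|\le L\cdot M(P,P').
\]
\end{lemma}

We normalize all sums by the size $N$ of the whole sample, even when they run over a part of it. A multiset $G$ \emph{represents} a local mixture $P$ if
\begin{equation}\label{eq:rep}
\Bigl|\frac1N\sum_{G}g-\int g\,dP\Bigr|\le\eps,\qquad
\Bigl|\frac1N\sum_{G}\tau-\int\tau\,dP\Bigr|\le\eps,\qquad
\frac1N\sum_{G}(\tau-\Lambda)_+\le2\eps\Lambda .
\end{equation}
Here $\tau$ ranges over all scores, and $g$ ranges over the functions $\ip{U}{z^{\otimes r}}$ with $U$ a real kernel of order $r\le d$ and norm at most $1$. Put
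\[
\Gamma_1=\bigl(802k^7(\sqrt{2L}+7\sqrt\Lambda)\bigr)^2=(k\ell)^{O(k)}.
\]

\begin{algorithm}[H]
\caption{$\fit(X,q,\lambda,\eta)$}
$P'\gets0$ and $\Delta\gets1$\;
\While{$\Delta>\Gamma_1\eta$}{
$\omega(x)\gets1$ for every $x\in X$\;
\While{some score $\tau$ has $\frac1N\sum_X\omega\tau>\int\tau\,dP'+L\Delta+5\eta\Lambda$}{
$f\gets(\tau-\Lambda)_+$ and $f_{\max}\gets\max\{f(x):\omega(x)>0\}$, and fail if $f_{\max}=0$\;
$\omega(x)\gets\omega(x)\,(1-f(x)/f_{\max})$ for every $x\in X$\;
}
$\hat m\gets\frac1N\sum_{x\in X}\omega(x)\,\mu(z(x))$ and $\delta\gets\sqrt{2\eta L\Delta}+7\eta\sqrt\Lambda$\;
$P'\gets\match(\hat m,\delta)$ and $\Delta\gets\Delta/2$\;
}
\Return $P'$\;
\end{algorithm}

Each pass of the inner loop sets a positive weight to zero, so there are at most $|X|$ passes. For $\eta\ge\eps$, the outer loop runs $O(\log(1/\eps))$ times.

\begin{lemma}\label{lem:fit}
Let $\eta\ge\eps$, and let $G$ represent a local mixture $P$. Suppose that $X$ is obtained from $G$ by at most $\eta N$ deletions and at most $\eta N$ insertions. Then $\fit$ returns a local mixture $P'$ that has no more components than $P$ and satisfies $M(P,P')\le\Gamma_1\eta$.
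\end{lemma}

\begin{proof}
We show that the outer loop maintains $M(P,P')\le\Delta$. This holds initially, because $\|m(P)\|_*\le1$. Suppose that it holds at the start of an iteration. By Lemma~\ref{lem:score}, the integrals of any score under $P$ and $P'$ differ by at most $L\Delta$. Let $X_{\rm bad}$ be the inserted points, and set $\omega=0$ on the deleted points of $G$.

\paragraph{The filter removes little good weight.}
Suppose that $\tau$ triggers the inner loop. By \eqref{eq:rep}, the points of $G$ contribute at most $\int\tau\,dP'+L\Delta+\eps$ to $\frac1N\sum_X\omega\tau$. So $X_{\rm bad}$ contributes at least $4\eta\Lambda$. Since $|X_{\rm bad}|\le\eta N$,
\[
\frac1N\sum_{X_{\rm bad}}\omega f\ \ge\ 3\eta\Lambda\ >\ 2\eps\Lambda\ \ge\ \frac1N\sum_G\omega f .
\]
Thus $f_{\max}>0$, and the update removes more weight from $X_{\rm bad}$ than from $G$. Counting the deletions as well, at all times we have
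\begin{equation}\label{eq:missing}
\frac1N\sum_G(1-\omega)\le2\eta,\qquad
\frac1N\sum_G(1-\omega)\tau\le2\eta\Lambda+2\eps\Lambda\le4\eta\Lambda
\end{equation}
for every score $\tau$.

\paragraph{The remaining bad points have little effect.}
When the inner loop stops, every score satisfies
\[
\frac1N\sum_{X_{\rm bad}}\omega\tau\le\Bigl(\int\tau\,dP'+L\Delta+5\eta\Lambda\Bigr)-\Bigl(\int\tau\,dP-\eps-4\eta\Lambda\Bigr)\le2L\Delta+10\eta\Lambda .
\]
Let $U$ be a real kernel of order $r\le d$ and norm at most $1$, and let $g=\ip{U}{z^{\otimes r}}$. Then $g^2$ is a score. By \eqref{eq:rep}, \eqref{eq:missing} and Cauchy--Schwarz,
\begin{align*}
|\ip{U}{\hat m_r-m_r(P)}|
&\le\eps+\frac1N\sum_G(1-\omega)|g|+\frac1N\sum_{X_{\rm bad}}\omega|g|\\
&\le\eps+\sqrt{2\eta\cdot4\eta\Lambda}+\sqrt{\eta\,(2L\Delta+10\eta\Lambda)}\ \le\ \delta .
\end{align*}

\paragraph{The error halves.}
We have shown that $\|\hat m-m(P)\|_*\le\delta$, and clearly $\delta\ge\eps$. So Lemma~\ref{lem:match} applies, and the new $P'$ has no more components than $P$. Since $\eta<\Delta/\Gamma_1$, it also satisfies
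\[
M(P,P')\le401k^7\delta\le401k^7\,\frac{\sqrt{2L}+7\sqrt\Lambda}{\sqrt{\Gamma_1}}\,\Delta=\frac\Delta2 .\qedhere
\]
\end{proof}

\section{An Algorithm for General Mixtures}\label{sec:zoom}

The full algorithm maintains at most $k$ vectors of marginals, called \emph{centers}, and a radius $R$. It uses the centers to divide the sample into clusters, runs $\fit$ on each cluster, and takes the fitted components as the new centers.

The sample is divided by pairwise tests in the style of Le Cam and Birg\'e~\cite{Bir83}. For centers $q$ and $q'$, let $t=(\sqrt q-\sqrt{q'})/(\sqrt q+\sqrt{q'})$ entrywise, with $0/0=0$. We say that $q$ \emph{beats} $q'$ at $x$ if
\[
\ip{t}{y(x)}>\ip{t}{(q+q')/2}.
\]
Two centers cannot beat each other at the same point. The next lemma is proved in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:test}
Suppose that $h(p,q)\le R$ and $h(q,q')>10R$. Then $q$ beats $q'$ at $x\sim\pi_p$ with probability at least $1-e^{-2R^2}$.
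\end{lemma}

Let $T\ge0$ be the least integer with $2^T\sqrt{8\ell}\ge\sqrt{2n}$.

\begin{algorithm}[H]
\caption{$\zoom(X,\eta)$}
$\cQ\gets\{\text{the marginals of the uniform distribution}\}$\;
\For{$R=2^T\sqrt{8\ell},\ 2^{T-1}\sqrt{8\ell},\ \dots,\ \sqrt{8\ell}$}{
join two centers of $\cQ$ if their $h$-distance is at most $10R$, and call the connected components \emph{clusters}\;
\For{every cluster $C$}{
$X_C\gets$ the points of $X$ at which some center in $C$ beats every center outside $C$\;
$P'_C\gets\fit(X_C,q,900k^2R^2,\eta)$, where $q$ is any center in $C$\;
}
$\cQ\gets$ the components of all the mixtures $P'_C$\;
fail if a call failed, if $|\cQ|>k$, or if $\sum_CP'_C=0$\;
}
\Return $\sum_CP'_C$, normalized to have total mass $1$\;
\end{algorithm}

Components of very small weight may never be located, so we count their points as corruptions. For this we need a gap between the light weights and the heavy ones. Define
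\[
\Gamma=1+8\,(12d)^{d/2}(7200k^2\ell)^d\cdot4k\,\Gamma_1=(k\ell)^{O(k)}.
\]

We also need one property of the clean sample. Label each clean point by the component that generated it. Call the clean sample \emph{typical} if, for every $j$ and every polynomial $f$ of degree at most $2d$ in $y(x)$,
\begin{equation}\label{eq:typical}
\Bigl|\frac1N\#\{\text{clean points with label $j$ and $f>0$}\}-w_j\,\pi_{p_j}(f>0)\Bigr|\le\xi,
\qquad\text{where }\xi=\frac{\eps}{2k^2(2n)^{2d}} .
\end{equation}
This condition is uniform over $f$, so it covers centers and scores that depend on the data.

\begin{lemma}\label{lem:zoom}
Let $X$ be an $\eps$-corruption of a typical sample from the $k$-mixture $P=\sum_jw_j\pi_{p_j}$. Suppose that $\eps\le\alpha<1/(k\Gamma)$ and that no weight $w_j$ lies in $(\alpha,\Gamma\alpha]$. Then $\zoom(X,4k\alpha)$ returns a $k$-mixture within total variation distance $k\Gamma\alpha$ of $P$.
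\end{lemma}

\begin{proof}
Put $\eta=4k\alpha$. Call a component \emph{heavy} if $w_j>\Gamma\alpha$, and \emph{light} otherwise. There is a heavy component, and the light ones have total weight at most $k\alpha$. We prove by induction that at the start of each round, $|\cQ|\le k$ and every heavy $p_j$ is within $h$-distance $R$ of some center. This holds in the first round because $R\ge\sqrt{2n}$.

Consider a round in which it holds. For each heavy component, choose a center within distance $R$ and call it the \emph{anchor}. For a cluster $C$, let $P_C$ be the sum of $w_j\pi_{p_j}$ over the heavy components anchored in $C$. Let $G_C$ be the clean points with these labels. Each of these components is within $10(k-1)R+R\le10kR$ of every center in $C$. Since $\lambda=900k^2R^2$, Lemma~\ref{lem:basic}(c) shows that $P_C$ is a local mixture in the frame used for $C$.

\paragraph{The set $G_C$ represents $P_C$.}
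We have $\|z(x)\|_*\le\|z(x)\|_1\le2n$. By Lemma~\ref{lem:basic}(a), each of the functions $g$, $-g$, $\tau$ and $\tau-\Lambda$ in \eqref{eq:rep} is at most $(2n)^{2d}$. Each is a polynomial $f$ of degree at most $2d$ in $y(x)$. Apply \eqref{eq:typical} to $f-s$, integrate over $s\in[0,(2n)^{2d}]$, and sum over the labels. This gives
\[
\Bigl|\frac1N\sum_{G_C}f_+-\int f_+\,dP_C\Bigr|\le k(2n)^{2d}\xi\le\frac\eps2 .
\]
Together with Lemma~\ref{lem:score}, this proves \eqref{eq:rep}.

\paragraph{The set $X_C$ is close to $G_C$.}
Call a position in the sample \emph{faulty} in each of three cases: its point was replaced, its label is light, or its label is heavy and the anchor fails to beat some center of another cluster at the clean point. We have $e^{-2R^2}\le\eps/k$. Since the domain is finite, the failure of a test can be written as $\{f>0\}$ for an affine $f$. By Lemma~\ref{lem:test} and \eqref{eq:typical}, the fraction of faulty positions is at most
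\[
\eps+(k\alpha+k\xi)+(\eps+k^2\xi)\le k\alpha+3\eps\le\eta .
\]
The sets $X_C$ are disjoint, so a position that is not faulty belongs to $X_C$ exactly when it belongs to $G_C$.

Lemma~\ref{lem:fit} now applies to every cluster. In particular, the mixtures $P'_C$ have at most $k$ components in total, and $M(P_C,P'_C)\le\Gamma_1\eta$. Take $\theta=8\ell/R^2\le1$, so that $\lambda\theta=7200k^2\ell$. By Lemma~\ref{lem:ident} and the definition of $\Gamma$,
\begin{equation}\label{eq:erased}
\|P_C^\theta-P_C'^{\,\theta}\|_1\le(\Gamma-1)\,\alpha .
\end{equation}

\paragraph{The radius halves.}
Let $p_j$ be heavy and anchored in $C$. Suppose that $h(p_j,p')>R/2$ for every component $p'$ of $P'_C$. The Hellinger affinity is multiplicative over coordinates, so for each such $p'$,
\[
\sum\min(\pi_{p_j}^\theta,\pi_{p'}^\theta)\le\sum\sqrt{\pi_{p_j}^\theta\pi_{p'}^\theta}
=\prod_{i=1}^n\Bigl(1-\frac\theta2\bigl\|(\sqrt{p_j}-\sqrt{p'})_{\{i\}}\bigr\|_2^2\Bigr)\le e^{-\theta R^2/8}=\frac\eps k .
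\]
Here the sums run over the outputs of the erasure channel. Adding over the components of $P'_C$ gives $\sum\min(w_j\pi_{p_j}^\theta,P_C'^{\,\theta})\le\eps$. Therefore
\[
\|P_C^\theta-P_C'^{\,\theta}\|_1\ge\sum\bigl(w_j\pi_{p_j}^\theta-P_C'^{\,\theta}\bigr)_+\ge w_j-\eps>(\Gamma-1)\,\alpha ,
\]
which contradicts \eqref{eq:erased}. Inequality \eqref{eq:erased} also shows that this $P'_C$ is nonzero. So the round does not fail, and the induction continues with radius $R/2$.

\paragraph{The last round.}
In the last round $\theta=1$. Summing \eqref{eq:erased} over the clusters and adding the light components, we obtain
\[
\Bigl\|P-\sum_CP'_C\Bigr\|_1\le k(\Gamma-1)\alpha+k\alpha=k\Gamma\alpha .
\]
Normalization at most doubles the $\ell_1$ error, and the total variation distance is half of that error.
\end{proof}

We now prove the main theorem by trying every possible position of the gap.

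\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $k\Gamma^{k+1}\eps<1$, since otherwise any output satisfies the bound. Run $\zoom(X,4k\Gamma^s\eps)$ for $s=0,\dots,k$, and discard the runs that fail. The $k+1$ intervals $(\Gamma^s\eps,\Gamma^{s+1}\eps]$ are disjoint, so one of them contains no weight. If the clean sample is typical, Lemma~\ref{lem:zoom} shows that the corresponding run returns a $k$-mixture within $k\Gamma^{k+1}\eps$ of $P$.

We use the standard VC bound: on a class of sets of VC dimension $V$, with probability $1-\beta$, all empirical frequencies are within $O(\sqrt{(V+\log(1/\beta))/N})$ of their probabilities~\cite{DL01}. For each label, the sets in \eqref{eq:typical} have VC dimension at most $(nb+1)^{2d}$. So for the stated $N$, the sample is typical with probability at least $1-\beta/3$.

Next consider the sets $\{x:Q(x)>Q'(x)\}$, where $Q$ and $Q'$ range over all $k$-mixtures. Membership is decided by the sign of a polynomial of degree $n+1$ in $2k(nb+1)$ parameters. Hence these sets have VC dimension $O(knb\log(n+1))$~\cite{GJ95}. With probability at least $1-\beta/3$, their frequencies in the corrupted sample are all within $2\eps$ of their probabilities under $P$.

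For every set defined by two candidates, estimate its probability under each candidate to within $2\eps$ by sampling, with total failure probability $\beta/3$. Lemma~\ref{lem:select} then selects a candidate $\hat P$ with
\[
\tv(P,\hat P)\le3k\Gamma^{k+1}\eps+O(\eps)\le\eps\cdot(k\log(1/\eps))^{O(k^2)} .
\]
There are $O(k^2\log(2n))$ calls to $\fit$. Each makes $O(\log(1/\eps))$ calls to $\match$ and solves $O(kN\log(1/\eps))$ semidefinite programs. This gives the running time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agnostic}]
The bound is vacuous unless $\opt+\gamma<1/40$. Run the algorithm of Theorem~\ref{thm:main} with $\beta=1/100$ for each $\eps\in\{\gamma,2\gamma,4\gamma,\dots\}$ below $1/10$. One of these values lies between $2(\opt+\gamma)$ and $4(\opt+\gamma)$. Couple each draw from $A$ optimally with a draw from the nearest $k$-mixture. By Hoeffding's inequality, the sample for this value is $\eps$-corrupted except with probability $e^{-N\eps^2/2}\le1/100$. Finally, select among the outputs by Lemma~\ref{lem:select}, using fresh samples and accuracy $\gamma$.
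\end{proof}

\appendix

\section{Technical Lemmas}\label{app:tech}

We will use the identity $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q)$. With Cauchy--Schwarz, it shows that whenever $\|t\|_\infty\le1$,
\begin{equation}\label{eq:shift}
|\ip{t}{p-q}|\le h(p,q)^2+2\,h(p,q)\Bigl(\sum_aq(a)t(a)^2\Bigr)^{1/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Suppose that the first slot is contracted. Fix $J\subseteq\{2,\dots,r\}$ and the indices in the other remaining slots. Let $t(a)$ be the square root of the partial sum of $U$ over $J$ when the first index is $a$. The partial sums over $J$ and over $J\cup\{1\}$ show that $\|t\|\le\|U\|$. By Minkowski's inequality, the square root of the corresponding partial sum of the contraction is at most $\sum_a|u(a)|\,t(a)\le\|u\|_*\|U\|$.

(b) Since $\nu\le1$ entrywise, $\|t\|_\infty\le\|t\|\le\|t\|_2$. Take duals.

(c) If $\|t\|\le1$, then \eqref{eq:shift} gives $|\ip{t}{p-q}|\le\lambda/9+2\lambda/3\le\lambda$.

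(d) Let $f:\Omega\to[0,1]$ satisfy $\ip{f}{p/\lambda}\le1$, and put $s=\ip{f}{\nu}$. We claim that $s\le3$. Indeed, if $s\ge1$, then $\|f\|\le\sqrt s$, so $s-1\le-\ip{f}{v(p)}\le\sqrt s$.

Now change the weights from $p/\lambda$ to $\nu$ one slot at a time. Before changing slot $l$, scale $U$ so that all current partial sums are at most $1$. Only the sums with $l\in J$ change. For such a sum, let $f(a_l)$ be the partial sum over $J\setminus\{l\}$. Then $0\le f\le1$ and $\ip{f}{p/\lambda}\le1$, so the new sum is at most $3$. Each slot therefore costs a factor of at most $3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $\rho=h(q,q')>10R$. The vector $t$ satisfies
\[
\|t\|_\infty\le1,\qquad \ip{t}{q-q'}=\rho^2,\qquad \sum_aq(a)t(a)^2\le\rho^2 .
\]
By \eqref{eq:shift}, $|\ip{t}{p-q}|\le R^2+2R\rho\le\rho^2/4$. So the mean of $\ip{t}{y(x)}$ exceeds the threshold by at least $\rho^2/4$.

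The variable $\ip{t}{y(x)}$ is a sum of independent terms, each within $2$ of its mean. By the triangle inequality, its variance is at most $\sum_ap(a)t(a)^2\le(\rho+R)^2\le1.21\rho^2$. Bernstein's inequality bounds the failure probability by
\[
\exp\Bigl(-\frac{\rho^4/16}{2.42\rho^2+\rho^2/3}\Bigr)\le e^{-\rho^2/50}\le e^{-2R^2}.\qedhere
\]
\end{proof}

The last lemma is the usual analysis of the minimum distance estimate~\cite[Chapter~6]{DL01}.

\begin{lemma}\label{lem:select}
Let $P,Q_1,\dots,Q_s$ be distributions. Suppose that the probability of every set $\{Q_i>Q_{i'}\}$ under each of them is known to within $\gamma$. Let $\hat P$ be the candidate $Q_i$ whose largest estimated discrepancy from $P$ on these sets is smallest. Then $\tv(P,\hat P)\le3\min_i\tv(P,Q_i)+4\gamma$.
\end{lemma}

\begin{proof}
Let $Q$ be a nearest candidate, and put $\rho=\tv(P,Q)$. Its estimated discrepancy is at most $\rho+2\gamma$. So the true discrepancy of $\hat P$ is at most $\rho+4\gamma$. Evaluating on $\{\hat P>Q\}$ gives $\tv(\hat P,Q)\le2\rho+4\gamma$. Now use the triangle inequality.
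\end{proof}

\section{Missing Proofs from Section~\ref{sec:fit}}\label{app:scores}

Both parts of Lemma~\ref{lem:score} follow from one fact: polynomials with bounded kernels are closed under multiplication. In this appendix kernels may be vector-valued.

For a slot $l$, let $E_l$ average over the symbol in that slot:
\[
(E_lU)(\dots,(i,\sigma),\dots)=\sum_{\sigma'}q(i,\sigma')\,U(\dots,(i,\sigma'),\dots).
\]
These operators commute and map kernels to kernels. Jensen's inequality gives $|E_lU|^2\le E_l|U|^2$, and hence $\|E_lU\|\le\|U\|$. Since $z$ is zero-sum, $\ip{E_lU}{z^{\otimes r}}=0$. So \emph{centering} a slot, that is, replacing $U$ by $U-E_lU$, preserves the polynomial $\ip{U}{z^{\otimes r}}$ and at most doubles the norm.

A kernel is \emph{centered} if $E_lU=0$ for every $l$. Call a function \emph{$(r,K)$-bounded} if it is a finite sum of terms $\ip{U}{z^{\otimes r_0}}$, where the kernels are centered, their orders $r_0$ are at most $r$, and their norms add up to at most $K$.

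\begin{claim}\label{claim:product}
If $g$ is $(r,K)$-bounded and $g'$ is $(r',K')$-bounded, then their pointwise inner product $g\cdot g'$ is $(r+r',\,(3r+1)^{r'}KK')$-bounded.
\end{claim}

\begin{proof}
By bilinearity, it suffices to consider $g=\ip{U}{z^{\otimes r}}$ and $g'=\ip{U'}{z^{\otimes r'}}$, for centered kernels of norm at most $1$. Contracting a centered slot with $\nu$ gives zero, so in such a slot $z$ and $y/\lambda=z+\nu$ are interchangeable. In particular,
\[
g(x)=\lambda^{-r}\sum_{i_1,\dots,i_r}U\bigl((i_1,x_{i_1}),\dots,(i_r,x_{i_r})\bigr),
\]
and similarly for $g'$.

\paragraph{Expanding the product.}
Multiply the two sums, and group the terms according to which coordinates coincide. The coordinates within each factor are distinct, so the coincidences form a partial matching between the slots of $U$ and those of $U'$. A matching with $c$ pairs contributes
\[
\lambda^{-c}\,\ip{H}{(y/\lambda)^{\otimes(r+r'-c)}},
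\]
where
\[
H(a,a',e)=\bigl(U(a,e)\cdot U'(a',e)\bigr)\,\mathbf 1\{a\text{ and }a'\text{ share no coordinate}\}.
\]
Here $e$ lists the matched indices, while $a$ and $a'$ list the unmatched ones. The array $H$ is a kernel. It is centered in the unmatched slots, because the indicator depends only on coordinates.

Replace $y/\lambda$ by $z$ in the unmatched slots, and expand it as $z+\nu$ in the matched slots. Each resulting term corresponds to a splitting $e=(e_0,e_1)$. Its kernel $H'(a,a',e_1)$ is obtained from $H$ by contracting the slots of $e_0$ with $\nu$.

\paragraph{Bounding one term.}
Let $\nu(e_0)$ be the product of $\nu$ over the indices in $e_0$. Put
\[
u(a,e_1)=\Bigl(\sum_{e_0}\nu(e_0)\,|U(a,e_0,e_1)|^2\Bigr)^{1/2},
\]
and define $u'$ from $U'$ in the same way. Every partial sum of $u$ is a partial sum of $U$, so $\|u\|\le1$. Likewise $\|u'\|\le1$. By Cauchy--Schwarz, $|H'(a,a',e_1)|\le u(a,e_1)\,u'(a',e_1)$.

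In any partial sum of this product, sum first over the slots that belong to $a'$. This gives a factor of at most $1$ for each $e_1$, and what remains is a partial sum of $u$. Hence $\|H'\|\le1$. Centering the slots of $e_1$ multiplies the norm by at most $2^{|e_1|}$.

\paragraph{Counting the terms.}
Since $\lambda\ge1$, a matching with $c$ pairs contributes centered kernels of total norm at most $(1+2)^c=3^c$. Each slot of $U'$ is either unmatched or matched to one of $r$ slots. So the total over all matchings is at most $(1+3r)^{r'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:score}]
Write $\tau=g\cdot g$. After centering, $g$ is $(d,2^d)$-bounded. By Claim~\ref{claim:product}, $\tau$ is $(2d,K)$-bounded with $K=4^d(3d+1)^d$.

\paragraph{The tail.}
Let $s=\lceil\ell\rceil$. Applying Claim~\ref{claim:product} another $s-1$ times, with $g'=\tau$ each time, shows that $\tau^s$ is $(2ds,\,(K(6ds)^{2d})^s)$-bounded. Set $\Lambda=eK(6ds)^{2d}$. By \eqref{eq:mean} and Lemma~\ref{lem:basic}(a), we have $\E_{\pi_p}\tau^s\le(\Lambda/e)^s$ whenever $v(p)\in\cB$. Since $(\tau-\Lambda)_+\le\tau^s/\Lambda^{s-1}$,
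\[
\int(\tau-\Lambda)_+\,dP\le\Lambda e^{-s}\le\eps\Lambda .
\]

\paragraph{The mean.}
By \eqref{eq:mean}, $F(v(p))=\E_{\pi_p}\tau$ is a sum of terms $\ip{U}{v^{\otimes r_0}}$ with $r_0\le2d$, whose kernels have total norm at most $K$. For $r<d$, the $r$th derivative of one such term at $v\in\cB$ is a sum of at most $(2d)^d$ kernels. Each is obtained from $U$ by contracting some slots with $v$ and permuting the others. By Lemma~\ref{lem:basic}(a), $D^rF(v)$ is represented by a kernel of norm at most $(2d)^dK$. Lemma~\ref{lem:interp} gives the second inequality with $L=8(2d)^dK$.
\end{proof}

\end{document}
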